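# Sharp Necessary Conditions for Error Back Flow Convergence: How Much Gradient Explosion Can Delayed Synapses Cancel?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Dynamical Recurrent Neural Network (DRNN), every synapse is a Finite Impulse Response (FIR) filter. Aussem showed that the gradient decays when the norms of the delay matrices, multiplied by the largest slope of the activation, sum to less than 1. We ask the converse question: how large can these matrices be if the gradient decays for every input? We prove that a standard recurrent network can be made convergent by adding longer delays if and only if its scaled weight matrix has norm below 2 in some absolute norm. With delays up to $D$, the limit on the growth rate that can be cancelled is the $D$-bonacci constant, which is the golden ratio for $D=2$. This follows from an exact description of all the norm bounds that convergence imposes at order $D$. With added delays longer than $m$, the limit is $2^{1/m}$. As a consequence, Aussem's argument in the best norm gives the true decay rate within a factor 3, and this factor is optimal.

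**Keywords** - Recurrent neural networks, FIR synapses, Exploding gradient, Joint spectral radius.

## 1 Introduction

Small weights make the gradient of a recurrent network decay [4, 12]. Aussem [1] extended this fact to networks with FIR synapses. His condition is $\mu\sum_d\|\mathbf W^d\|<1$, where the *tap* $\mathbf W^d$ holds the weights of delay $d$ and $\mu$ is the largest slope of the activation. Later work obtained wider sufficient conditions from rescaled norms and linear matrix inequalities [3, 6, 14]. The usual necessary conditions come from holding the slopes constant and examining a spectrum [8, 16].

A sum of norms treats each added tap as harmful. Yet errors that travel along different delays may cancel, so an added tap could suppress a gradient that would otherwise explode. The cancellation must survive every sequence of slopes that the input can produce. We determine how much of it is possible. To our knowledge, this question has not been studied for recurrent networks. Its closest relatives in control theory are discussed at the end of Section 4.

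Section 2 fixes the model, and Section 3 gives an identity that isolates chosen paths of the error back flow. Section 4 treats three cases: unrestricted delays, delays at most $D$, and added delays longer than $m$. In each case we prove a bound that holds for any number of units and construct networks showing that it is sharp.

## 2 The Model

The network has $N$ units and fixed weights. Its fixed points satisfy

$$\mathbf v_k=g(\mathbf u_k),\qquad \mathbf u_k=\sum_{d=0}^{D}(\mathbf W^d)^T\mathbf v_{k-d}+\mathbf i_k. \tag{1}$$

In the formulation of [1], this amounts to feeding each unit from an input unit of its own. We assume that $g$ is $\mathcal C^1$, with $\inf g'=0$ and $\sup g'=\mu\in(0,\infty)$. The logistic function, $\tanh$ and softplus are examples.

We write $W_d=\mu\mathbf W^d$ and $G_k=\operatorname{diag}(g'(\mathbf u_k))/\mu$. A *gate* is any diagonal matrix with entries in $[0,1]$. A suitable input produces any sequence $\mathbf u_k$ in (1). By continuity, a bound on the back flow therefore holds for all inputs exactly when it holds for all sequences of gates.

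For the gradient to be defined, we assume that $I-W_0G$ is invertible for every gate, and we put

$$K(G)=G(I-W_0G)^{-1}.$$

Then $K(0)=0$ and $K(I)$ is invertible. When $W_0=0$, we have $K(G)=G$.

Matrix norms are always induced by vector norms. A *sign matrix* is diagonal with entries $\pm1$. A norm is *absolute* if sign matrices preserve it, as they preserve the weighted $\ell^p$ norms. By convexity, a diagonal matrix with entries in $[-1,1]$ then has norm at most 1. We write $\rho(A)$ for the spectral radius of $A$ and $|A|$ for its entrywise absolute value.

## 3 The Back Flow as a Sum over Paths

Inject one error vector $e$ at the last step, and let $t$ count steps backwards from there. By [1, Eq. (6)], the back-propagated error is $y_t=(I-W_0G_t)^{-1}q_t$, where

$$q_0=e,\qquad q_t=\sum_{d=1}^{D}W_dK_{t-d}\,q_{t-d}\quad(t\ge1). \tag{2}$$

Here $K_t=K(G_t)$, and $q_t=0$ for $t<0$. The usual path expansion (see for instance [7]) gives $q_t=\Psi_{t,0}K_0e$ for $t\geq 1$, where

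$$\Psi_{t,s}=\sum_{s=s_0<s_1<\dots<s_p=t}W_{s_p-s_{p-1}}K_{s_{p-1}}\cdots K_{s_1}W_{s_1-s_0} \tag{3}$$

and $W_d=0$ for $d>D$. The matrix $\Psi_{t,s}$ depends only on the gates strictly between $s$ and $t$.

**Definition 1** - *Let $M_t$ be the maximum of $\|\Psi_{t,0}\|_2$ over all gates. The rate of the network is $\lambda=\limsup_t M_t^{1/t}$. The network is convergent if $\lambda<1$.*

This asks no more than that $M_t\to0$. Indeed, split each path at its first time $s\ge T$. The initial pieces sum to $\Psi_{s,0}$ with the gates in $[T,s)$ set to zero. Hence, for $t\ge T+D$,

$$M_t\le\max_G\|K(G)\|_2\sum_{s=T}^{T+D-1}M_sM_{t-s}.$$

If $M_t\to0$, a large $T$ makes the coefficients of this recursion sum to less than 1, so the decay is exponential.

We shall use three elementary facts.

- *Rescaling by $r>0$*, that is, replacing each $W_d$ by $r^dW_d$, multiplies $\lambda$ by $r$.
- The *standard network* with matrix $W$ has $D=1$, $W_0=0$ and $W_1=W$. Its rate, denoted $\lambda(W)$, satisfies $\rho(W)\le\lambda(W)\le\rho(|W|)$.
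- For any norm, put $a_d=\max_G\|W_dK(G)\|$. Induction in (2) gives

$$\sum_{d=1}^D a_dr^{-d}\le1\quad\Longrightarrow\quad\lambda\le r. \tag{4}$$

Implication (4) is Aussem's argument, and it shows that $\sum a_d<1$ implies convergence. If $W_0=0$ and the norm is absolute, then $a_d=\|W_d\|$.

Our necessary conditions come from the following identity.

**Lemma 1** - *Let $0=\tau_0<\dots<\tau_n=t$, and fix the gates at all other times. For $0<k<n$, choose two gates $G_k^0,G_k^1$ and put $\Delta_k=K(G_k^0)-K(G_k^1)$. For $\epsilon\in\{0,1\}^{n-1}$, let $\Psi^\epsilon$ be $\Psi_{t,0}$ with gate $G_k^{\epsilon_k}$ at time $\tau_k$. Then*

$$\sum_\epsilon(-1)^{\epsilon_1+\dots+\epsilon_{n-1}}\Psi^\epsilon=\Psi_{\tau_n,\tau_{n-1}}\Delta_{n-1}\cdots\Delta_1\Psi_{\tau_1,\tau_0}. \tag{5}$$

**Proof:** A path in (3) that misses some $\tau_k$ does not depend on $\epsilon_k$, so it cancels. A path that visits every $\tau_k$ is a concatenation of paths between consecutive ones. Summing over $\epsilon_k$ places $\Delta_k$ at the $k$-th junction. ∎

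We also use the construction of Rota and Strang [15]. Suppose that the finite products $\Pi$ of a set of matrices, including the empty product, are uniformly bounded. Then

$$\|x\|=\sup_\Pi\|\Pi x\|_2 \tag{6}$$

is a norm in which every matrix of the set has norm at most 1.

## 4 Necessary Conditions for Backprop Convergence

We begin with unrestricted delays. Instantaneous synapses must be excluded from the question of cancellation, since $W_0=-cI$ with $c$ large makes every $K(G)$ arbitrarily small.

**Theorem 1** - *Consider networks with $W_0=0$.*

*(a) For every $r>\lambda$, there is an absolute norm in which $\|\Psi_{t,0}\|\le2r^t$ for all $t\ge1$ and all gates. In particular, $\|W_d\|\le2r^d$ for all $d$.*

*(b) A matrix $W$ is the tap $W_1$ of a convergent DRNN if and only if $\|W\|<2$ in some absolute norm. If $a=\|W\|/2<1$ and $a+2a^{D+1}<1$, one may take*

$$W_d=-2(-W/2)^d,\qquad 1\le d\le D. \tag{7}$$

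**Proof:** (a) Consider the set of all sign matrices and all matrices $\Psi_{t,0}/(2r^t)$. A product with $n\ge1$ factors of the second kind has the form

$$2^{-n}r^{-t}\,J_n\Psi^{(n)}J_{n-1}\cdots J_1\Psi^{(1)}J_0,$$

where the $J_k$ are sign matrices and $t$ is the total duration of the $\Psi^{(k)}$. Place the gate sequences of the $\Psi^{(k)}$ end to end. At the $k$-th junction, take $G_k^0=(I+J_k)/2$ and $G_k^1=(I-J_k)/2$, so that $\Delta_k=J_k$.

By (5), the product has Euclidean norm at most $r^{-t}M_t/2$. This is bounded because $r>\lambda$. The norm (6) is therefore well defined, is absolute, and gives the stated bound. Finally, $W_d$ equals $\Psi_{d,0}$ when all the intermediate gates are zero.

(b) Necessity follows from (a) with $\lambda<r<1$. For sufficiency, put $A=W/2$ and use the taps (7). For $t\ge2$, the sum $q_t+Aq_{t-1}$ telescopes, and we obtain

$$q_t=A(2G_{t-1}-I)\,q_{t-1}+2(-A)^{D+1}G_{t-D-1}\,q_{t-D-1}.$$

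Thus $\|q_t\|\le a\|q_{t-1}\|+2a^{D+1}\|q_{t-D-1}\|$. The coefficients sum to less than 1, so $\lambda<1$. ∎

Extra units cannot raise the threshold in (b). Setting their gates to zero shows that the network formed by the original units must itself be convergent.

Theorem 1 also measures the loss in Aussem's argument.

**Corollary 1** - *Let $W_0=0$. Let $\hat\lambda$ be the infimum of the $r>0$ such that $\sum_d\|W_d\|r^{-d}\le1$ in some absolute norm. Then*

$$\lambda\le\hat\lambda\le3\lambda. \tag{8}$$

*No constant smaller than 3 works for all $D$, even with a single unit.*

**Proof:** The first inequality is (4). For $r>\lambda$, Theorem 1(a) gives

$$\sum_d\|W_d\|(3r)^{-d}\le2\sum_{d\ge1}3^{-d}=1,$$

which proves the second. For sharpness, fix $a<1$ and $0<r<3a$, and take the one-unit network (7) with $W=2a$. For large $D$ it has $\lambda<1$ and $\sum_{d\le D}2(a/r)^d>1$, so $\hat\lambda\ge r$. ∎

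We now fix the filter order $D$ and allow any $W_0$ admitted in Section 2. For a word $w=(d_1,\dots,d_n)$ with letters in $\{1,\dots,D\}$, let $\nu_D(w)$ be the number of ways to cut $w$ into consecutive blocks, each of sum at most $D$. Our main result is that these counts determine exactly which norm bounds follow from convergence.

**Theorem 2** - *For positive numbers $c_1,\dots,c_D$, the following are equivalent.*

*(i) Every convergent DRNN of order $D$, of any size, admits a norm in which $a_d<c_d$ for all $d$.*

*(ii) Every word $w=(d_1,\dots,d_n)$ satisfies $\nu_D(w)\le c_{d_1}\cdots c_{d_n}$.*

*The equivalence also holds if (i) is restricted to networks with $W_0=0$.*

**Proof:** *(ii) implies (i).* Given a word $w$, put $\tau_k=d_1+\dots+d_k$. Apply Lemma 1 with $G_k^0$ arbitrary, $G_k^1=0$, and zero gates at all other times. Then $\Psi_{\tau_k,\tau_{k-1}}=W_{d_k}$.

No synapse spans more than $D$ steps. So $\Psi^\epsilon$ vanishes unless the indices $k$ with $\epsilon_k=0$ cut $w$ into blocks of sum at most $D$. At most $\nu_D(w)$ terms survive in (5), and therefore

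$$\big\|W_{d_n}K(G^0_{n-1})\cdots K(G^0_1)W_{d_1}\big\|_2\le\nu_D(w)\,M_{\tau_n}. \tag{9}$$

Take $\lambda<r<1$. By (9) and (ii), the products of the matrices $W_dK(G)/(c_dr^d)$ are uniformly bounded. The norm (6) gives $a_d\le c_dr^d<c_d$.

*(i) implies (ii).* Fix a word $w$. We shall construct a network of order $D$ with $W_0=0$ such that

$$\lambda\le1\qquad\text{and}\qquad\rho(W_{d_n}\cdots W_{d_1})\ge\nu_D(w). \tag{10}$$

Rescaled by $r<1$, this network is convergent. Since $a_d\geq\|W_d\|$ when $W_0=0$, statement (i) gives $r^{\tau_n}\nu_D(w)\le c_{d_1}\cdots c_{d_n}$. Letting $r\to1$ then proves (ii).

*The network.* Extend $w$ periodically in both directions. Define $\tau_k$ for all $k\in\mathbb Z$ by $\tau_0=0$ and $\tau_k-\tau_{k-1}=d_k$. Let $\ell(k)$ be the least $i$ with $\tau_k-\tau_i\le D$, so that $k-D\le\ell(k)<k$.

Form a graph whose nodes are the pairs $(j,k)$ with $\ell(k)\le j\le k$. For each $i$ with $\ell(k)\le i<j$, the node $(j,k)$ receives one edge from $(i,i)$ and one from $(i,k)$. Both edges have weight $-1$ and delay $\tau_j-\tau_i\in\{1,\dots,D\}$. Edges point in the direction of the error flow.

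The graph is invariant under $(j,k)\mapsto(j+n,k+n)$. The units of the network are the finitely many orbits of this shift. For each edge of delay $d$, the entry of $W_d$ in the row of its target and the column of its source is $-1$. All other entries are zero. Two edges with the same target and delay come from different orbits, because $k-j$ is constant on an orbit. Thus no two edges into a node are merged.

*The back flow is bounded.* Each pair consisting of a unit and a time corresponds to exactly one node $(j,k)$ of its orbit and one offset $0\le s<\tau_n$, the time being $\tau_j+s$. Edges preserve $s$, so we may fix it.

Let $\gamma_{j,k}\in[0,1]$ and $x_{j,k}$ be the entries of $G_t$ and $G_tq_t$ at the node $(j,k)$. For $j\ge1$, equation (2) says that the corresponding entry of $q_t$ is $-R_{j,k}$, where

$$R_{j,k}=\sum_{i=\ell(k)}^{j-1}(x_{i,i}+x_{i,k}),\qquad x_{j,k}=-\gamma_{j,k}R_{j,k}.$$

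Introduce

$$S_j=\sum_{i\le j}x_{i,i},\qquad P_{j,k}=S_{j-1}-R_{j,k}.$$

The first sum is finite, since the errors vanish at negative times. For $k>D$ we have $\ell(k)\ge1$, and substitution gives

$$\begin{aligned}P_{\ell(k),k}&=S_{\ell(k)-1},\\ P_{j+1,k}&=\gamma_{j,k}S_{j-1}+(1-\gamma_{j,k})P_{j,k}\qquad(\ell(k)\le j<k),\\ S_k&=(1-\gamma_{k,k})S_{k-1}+\gamma_{k,k}P_{k,k}.\end{aligned} \tag{11}$$

Whatever the gates, $S_k$ and all the $P_{j,k}$ are therefore convex combinations of earlier values $S_i$, $i<k$.

The values $S_i$ with $i\le D$ involve a bounded number of steps. They are thus at most $C\|e\|_2$ in modulus, with $C$ independent of the gates. By (11), the same bound holds for $S_k$ and $P_{j,k}$ for all $k>D$. Hence $|R_{j,k}|\le2C\|e\|_2$ for $k>D$. It follows that $M_t$ is bounded and $\lambda\le1$.

*The product is large.* The matrix $(-W_{d_n})\cdots(-W_{d_1})$ is nonnegative. Consider an admissible cutting of $w$. To its block $(d_{i+1},\dots,d_k)$, associate the path

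$$(i,i)\to(i+1,k)\to(i+2,k)\to\dots\to(k,k),$$

which exists because $i\ge\ell(k)$. Joining these paths gives a path from $(0,0)$ to $(n,n)$ with delays $d_1,\dots,d_n$.

The two endpoints represent the same unit. Different cuttings give different sequences of units, since the cuts occur exactly at the nodes with $k-j=0$. One diagonal entry of the product is therefore at least $\nu_D(w)$, and so is its spectral radius. This proves (10). ∎

Let $\phi_m$ be the $m$-bonacci constant, that is, the positive root of $x^m=x^{m-1}+\dots+x+1$. Thus $\phi_1=1$, $\phi_2$ is the golden ratio, and $\phi_m$ increases to 2.

**Corollary 2** - *Every DRNN of order $D$ with $W_0=0$ satisfies*

$$\lambda(W_d)\le\phi_{\lfloor D/d\rfloor}\,\lambda^d,\qquad1\le d\le D. \tag{12}$$

*There is a network with $D$ units and $\lambda=1$ for which $\rho(W_d)=\lambda(W_d)=\phi_{\lfloor D/d\rfloor}$ for every $d$. Hence the supremum of the rates of standard networks that can be made convergent by adding delays $2,\dots,D$ is exactly $\phi_D$.*

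**Proof:** Put $m=\lfloor D/d\rfloor$. For the word made of $n$ letters $d$, $\nu_D$ counts the compositions of $n$ into parts of size at most $m$. By induction there are at most $\phi_m^n$ of them, so (9) gives (12).

Now apply the construction to $w=(1)$. The units are labelled by $h=k-j\in\{0,\dots,D\}$. Unit $D$ receives no edge, and we delete it. With the convention $x_D=0$, the taps are

$$(W_dx)_h=\begin{cases}-(x_0+x_{h+d})&\text{if }h+d\le D,\\0&\text{otherwise,}\end{cases}\qquad 0\le h<D. \tag{13}$$

The matrix $-W_d$ is nonnegative. Its principal submatrix on the units $0,d,\dots,(m-1)d$ is the companion matrix with Perron root $\phi_m$. Therefore

$$\phi_m\le\rho(W_d)\le\lambda(W_d)\le\phi_m\lambda^d\le\phi_m,$$

and equality holds throughout. Rescaling by $r<1$ gives the last assertion. ∎

We can now say how far the sum in Aussem's test can exceed 1. Let $\Gamma_D$ be the supremum, over convergent networks of order $D$, of the infimum of $\sum_da_d$ over all norms.

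**Corollary 3** - *$\Gamma_D$ is the minimum of $c_1+\dots+c_D$ over the vectors satisfying (ii). In particular,*

$$\Gamma_1=1,\qquad\Gamma_2=\frac{3+\sqrt5}{2},\qquad\sum_{d=1}^D\phi_{\lfloor D/d\rfloor}\le\Gamma_D\le2D-1. \tag{14}$$

**Proof:** Theorem 2 gives $\Gamma_D\le\sum c_d$ for every vector satisfying (ii). The vector $(2,\dots,2,1)$ qualifies, because a block must end after each letter $D$. For $D=2$, so does $(\phi_2,1)$: each letter 2 is a block, and a run of $j$ ones has at most $\phi_2^j$ cuttings. The lower bounds in (14) follow by rescaling (13).

It remains to find a vector satisfying (ii) with sum at most $\Gamma_D$. Place side by side the networks (10) for all words of length at most $p$, and rescale by $1-1/p$. The result is convergent, so it admits a norm with $\sum a_d\le\Gamma_D+1/p$. By (10), any limit point of $(a_1,\dots,a_D)$ as $p\to\infty$ satisfies (ii). ∎

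Finally, we consider added synapses that are all long, such as skip connections.

**Theorem 3** - *Let $m\ge1$, and consider networks with $W_0=0$ and $W_d=0$ for $1<d\le m$. Each satisfies $\lambda(W_1)\le2^{1/m}\lambda$. Conversely, every $W$ with $\rho(|W|)<2^{1/m}$ is the tap $W_1$ of a convergent network of this form. For nonnegative $W$, the condition $\rho(W)<2^{1/m}$ is thus necessary and sufficient.*

**Proof:** For these networks, $\Psi_{m,0}=W_1G_{m-1}W_1\cdots G_1W_1$. By Theorem 1(a), for any $r>\lambda$ these products have norm at most $2r^m$ in some absolute norm. This gives the first assertion.

For the converse, put $\theta=2^{1/m}$ and $B=W/\theta$. It suffices to obtain $\lambda\le1$, since we can apply that result to $W/r$, with $r<1$ close to 1, and then rescale by $r$. Since $\rho(|B|)<1$, there is a weighted maximum norm in which $b=\|B\|<1$. Define

$$f(z)=\sum_{j=1}^mf_jz^j,\quad f_j=(\theta-1)\theta^{j-1},\qquad\omega(z)=\frac{z+f(z)}{1+f(z)}=\sum_{d\ge1}\omega_dz^d.$$

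The $f_j$ are positive and sum to 1, so $\omega$ is analytic in the open unit disc. Summing the geometric series gives

$$\omega(z)-\theta z=-\frac{2(\theta-1)z^{m+1}}{1+f(z)}.$$

Hence $\omega_1=\theta$, and $\omega_d=0$ for $1<d\le m$. Choose $D$ so that $\sum_{d>D}|\omega_d|b^d\le(1-b)/2$, and set $W_d=\omega_dB^d$ for $1\le d\le D$. This network has the required form, with $W_1=W$.

Write $x_t=G_tq_t$. Define $p_t$, zero for $t<0$, by

$$p_t+F_t=x_t,\qquad F_t=\sum_{j=1}^mf_jB^jp_{t-j}.$$

The identity $\omega(1+f)=z+f$ gives, for $t\ge1$,

$$q_t=Bp_{t-1}+F_t-\eta_t,\qquad\eta_t=\sum_{d>D}\omega_dB^dx_{t-d}.$$

Consequently,

$$p_t=G_tBp_{t-1}-(I-G_t)F_t-G_t\eta_t. \tag{15}$$

We have $\|p_0\|\le\|e\|$. Suppose that $\|p_s\|\le\|e\|$ for all $s<t$. Then $\|x_s\|\le2\|e\|$ for $s<t$, so $\|\eta_t\|\le(1-b)\|e\|$. Both $Bp_{t-1}$ and $-F_t$ have norm at most $b\|e\|$. The first two terms of (15) form a coordinatewise convex combination of these vectors, which obeys the same bound in a weighted maximum norm.

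Thus $\|p_t\|\le\|e\|$ for all $t$. It follows that $q_t$ is bounded uniformly in the gates, and $\lambda\le1$. ∎

- **Related results** - The linear matrix inequality of [14, Theorem 1], applied to (1) with $W_0=0$, implies the circle criterion: for some positive diagonal $\Lambda$,

  $$2\Lambda-\Lambda H(z)-H(z)^*\Lambda\succ0\quad\text{on }|z|=1,\qquad H(z)=\sum_dW_d^Tz^d.$$

  Testing it on an eigenvector of $W_1^T$ with eigenvalue $\zeta$ gives a positive trigonometric polynomial $1-\operatorname{Re}(\zeta z+\cdots)$ of degree at most $D$. Fejér's inequality [9] for such polynomials gives $|\zeta|\le2\cos(\pi/(D+2))$. This test therefore stops short of the true limit:

  | $D$ | 1 | 2 | 3 | 4 | 10 |
  |---|---|---|---|---|---|
  | Bound on $\rho(W_1)$ under the test of [1] | 1 | 1 | 1 | 1 | 1 |
  | Bound under the test of [14] | 1 | 1.414 | 1.618 | 1.732 | 1.932 |
  | True supremum $\phi_D$ | 1 | 1.618 | 1.839 | 1.928 | 1.999 |

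  The distance to 2 is of order $D^{-2}$ for the circle criterion and $2^{-D}$ in truth.

  For one unit, the threshold 2 is essentially a known fact of control theory. A scalar plant whose coefficient varies arbitrarily in an interval can be stabilized exactly when the interval is shorter than 2. See [2] for the stochastic form of this principle and [11, 13] for related worst-case results. The filter (7) is a truncation of the classical loop transformation that centres this interval. When the uncertain coefficient is constant in time, the analogous limit for delayed feedback is Koebe's constant 4 [8].

  The best absolute norm of a single matrix was characterized by Friedland [10], through the same use of (6) with sign matrices. The passage from 2 to 3 in Corollary 1 is the familiar step from Carathéodory's coefficient bound to Bohr's radius $1/3$ [5]. We know of no earlier form of the matrix criterion in Theorem 1, of Theorem 2, or of the $D$-bonacci limit.

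- **Depth of back-propagation** - For a convergent network with $W_0=0$ and $\lambda<r<1$, Theorem 1(a) gives

  $$\sum_{t>s}\|y_t\|\le\frac{2r^{s+1}}{1-r}\,\|e\|.$$

  This truncation bound holds even when the test of [1] fails. The norm depends on the network and on $r$. However, an absolute norm dominates every diagonal entry, so we also obtain $|(\Psi_{t,0})_{ii}|\le2\lambda^t$, which involves no norm. In such a network, an error can never return to its own unit more than doubled.

- **A numerical example** - Take $g=\tanh$ and rescale (13), with $D=2$, by $0.9$:

  $$\mathbf W^1=-0.9\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\mathbf W^2=-0.81\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

  The back-propagated error is $O(0.9^t)$ for every input. Yet $\|\mathbf W^1\|+\|\mathbf W^2\|>2.26$ in every norm. The test of [14] also fails, because $\rho(\mathbf W^1)\approx1.456>\sqrt2$. If the single synapse of delay 2 is removed, the error at the zero state grows at the rate $\rho(\mathbf W^1)$.

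- **Consequence for regularization** - The penalty $\sum_d\|\mathbf W^d\|$ proposed in [1] tends to remove whole taps. Outside the region where the test of [1] holds, this can create an explosion, as the example shows. For $W_0=0$, the damage is limited. Keeping only the first tap multiplies the rate by at most $\phi_D$. Shrinking or removing any set of taps multiplies it by at most 3, since this cannot increase $\hat\lambda$.

## 5 Conclusion

Delayed synapses can cancel an exploding gradient for every input, but only up to a limit. The limit on the growth rate is 2 in general, $\phi_D$ for delays up to $D$, and $2^{1/m}$ for added delays longer than $m$. These are worst-case results over unrestricted inputs, and we give no efficient method for finding the norms. For $m\ge2$ and weights of mixed sign, Theorem 3 leaves open the matrices with $\lambda(W)<2^{1/m}\le\rho(|W|)$.

## References

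[1] A. Aussem, "Sufficient conditions for error back flow convergence in dynamical recurrent neural networks," *Proc. International Joint Conference on Neural Networks*, 2000.

[2] M. Athans, R. Ku and S.B. Gershwin, "The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. on Automatic Control* **22**, pp. 491-495, 1977.

[3] N.E. Barabanov and D.V. Prokhorov, "Stability analysis of discrete-time recurrent neural networks," *IEEE Trans. on Neural Networks* **13**, pp. 292-303, 2002.

[4] Y. Bengio, P. Simard and P. Frasconi, "Learning long-term dependencies with gradient descent is difficult," *IEEE Trans. on Neural Networks* **5**, pp. 157-166, 1994.

[5] H. Bohr, "A theorem concerning power series," *Proc. London Mathematical Society* (2) **13**, pp. 1-5, 1914.

[6] M. Buehner and P. Young, "A tighter bound for the echo state property," *IEEE Trans. on Neural Networks* **17**, pp. 820-824, 2006.

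[7] R. DiPietro, C. Rupprecht, N. Navab and G.D. Hager, "Analyzing and exploiting NARX recurrent neural networks for long-term dependencies," arXiv:1702.07805, 2017.

[8] D. Dmitrishin, P. Hagelstein, A. Khamitova and A. Stokolos, "Limitations of robust stability of a linear delayed feedback control," *SIAM Journal on Control and Optimization* **56**, 2018.

[9] L. Fejér, "Über trigonometrische Polynome," *Journal für die reine und angewandte Mathematik* **146**, pp. 53-82, 1916.

[10] S. Friedland, "Infimum of a matrix norm of A induced by an absolute vector norm," arXiv:2104.00072, 2021.

[11] K. Okano and H. Ishii, "Minimum data rate for stabilization of linear systems with parametric uncertainties," arXiv:1405.5932, 2014.

[12] R. Pascanu, T. Mikolov and Y. Bengio, "On the difficulty of training recurrent neural networks," *Proc. International Conference on Machine Learning*, 2013.

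[13] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[14] M. Revay, R. Wang and I.R. Manchester, "Recurrent equilibrium networks: flexible dynamic models with guaranteed stability and robustness," arXiv:2104.05942, 2021.

[15] G.-C. Rota and W.G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae* **22**, pp. 379-381, 1960.

[16] A. Salvador-Pomarol, A.N. Montanari, E.K. Miller, A.E. Motter and J. Cortés, "Learning infinite context windows in recurrent architectures via spatial neural computing," arXiv:2610.10690, 2026.
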